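# Mean-Square Stabilizability over a Channel with Random Delays under Joint Design of the Controller and the Linear Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a single-input single-output, linear time-invariant (LTI) plant whose control signal crosses a channel with independent and identically distributed (i.i.d.) delays and packet dropout. The criterion of Su, Li and Lu for this system takes the weights with which the receiver combines time-stamped data as given. Here the receiver is designed together with the controller, and it may pass the data of each delay through a separate LTI filter.

For every nonzero, strictly proper rational plant and every delay distribution with a finite deadline, we give a closed-form necessary and sufficient condition for mean-square input-output stabilizability by such a receiver and an LTI controller. The channel enters only through its *arrival odds* $\Pr\{\tau\le k\}/\Pr\{\tau>k\}$. For plants without zeros outside the closed unit disc, and stable receiver filters, the condition remains necessary for all causal controllers, including nonlinear and time-varying ones.

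We also examine receivers with constant weights under LTI control. Their best stabilizability index is strictly worse whenever the plant has a pole outside the closed unit disc, dropout is possible, and at least two finite delays occur. Deciding whether any real constant weights permit stabilization is NP-hard.

## 1. Introduction

When a feedback loop is closed over a packet network, control data can arrive late, out of order, or not at all [1]. For an unstable plant, a basic question is how much of this unreliability can be tolerated. The answer depends on the controller and also on what the receiver does with the data that reach it.

Dropout alone can be treated as white multiplicative noise. This leads to exact stabilizability conditions in terms of the plant's poles and zeros [2, 3], closely related to those for signal-to-noise ratio constraints [4]. Dropout compensators are studied in [5, 6]. For random delays, the available devices include buffers that make the delay constant [7], estimators that process time-stamped measurements [8], and packets that carry sequences of future inputs [9].

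Su, Li and Lu [10] considered i.i.d. delays and a receiver that applies a weighted sum of the data arriving at each instant. For a minimum phase plant, and fixed weights that make the mean channel minimum phase, their Theorem 2 is an exact condition for stabilizability by an LTI controller. Subsequent papers treat optimal control [11], state-space conditions [12], and classes of multivariable and nonminimum phase plants [13]. These criteria also take the receiver as given. In [10], controller–receiver co-design is described as very difficult, and stabilizability with a designable linear receiving strategy is left for future work.

We address that problem for receivers that apply an arbitrary proper rational filter to the data of each delay. Constant weights are a special case. The results are as follows.

1. Theorem 2 computes the best stabilizability index over all such receivers and all LTI controllers. The plant may have nonminimum phase zeros, repeated poles, and poles or zeros on the unit circle. No condition is placed on the mean channel. For example, when dropout is possible, the plant $1/(z-\lambda)$ with $|\lambda|>1$ is stabilizable exactly when
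$$\sum_{k\ge0}\frac{\Pr\{\tau\le k\}}{\Pr\{\tau>k\}}\,\lambda^{-2(k+1)}>1 .$$
2. Theorem 3 shows that nonlinear, time-varying and randomized controllers cannot improve this condition, provided that the receiver filters are stable and the plant has no zeros outside the closed unit disc.
3. Theorem 4 shows that the new index is strictly smaller than the best constant-weight index whenever the plant has a pole outside the closed unit disc, dropout is possible, and two finite delays occur.
4. Theorem 5 shows that co-design of real constant weights and an LTI controller is NP-hard, even for minimum phase plants of relative degree one.

As in [10], each packet carries one real number, and its effect on the plant input does not depend on the fate of other packets. Hold-input rules and the schemes of [8, 9] lie outside this class, and our necessary conditions are not claimed for them.

Section 2 sets up the model, and Section 3 gives the stability test for a given design. Section 4 solves the co-design problem. Section 5 treats constant weights. Examples and conclusions are in Sections 6 and 7.

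We write $A^*$ for the conjugate transpose, $\mathbf E$ for expectation, and $\mathbf 1\{\cdot\}$ for an indicator. The ring of real rational, proper, stable functions is $\mathcal{RH}_\infty$. Divisibility and units refer to this ring. For $f=\sum_{k\ge0}f_kz^{-k}$, put $\|f\|_2^2=\sum_k f_k^2$. If all eigenvalues of $A$ have modulus greater than one, put $f(A)=\sum_k f_kA^{-k}$.

## 2. Problem Formulation

The system is at rest before time $0$ and satisfies
$$y=P(u_d+v),\qquad u=Ky .$$
Here $P$ is the plant, $K$ is a real rational proper controller, $v$ is an external input, and $u_d$ is the receiver output.

The datum $u(t)$ arrives at time $t+\tau_t$, where $\tau_t\in\mathcal D\cup\{\infty\}$ and $\mathcal D=\{0,\dots,\bar\tau\}$. The value $\infty$ means that the datum is lost or misses the deadline $\bar\tau$. (In [10] this event is represented by a largest delay with weight zero.) Using the time stamps, the receiver forms
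$$\eta_i(k)=\mathbf 1\{\tau_{k-i}=i\}\,u(k-i),\qquad u_d=\sum_{i\in\mathcal D}R_i\,\eta_i , \tag{1}$$
where the $R_i$ are real rational proper filters. The receiver of [10] has *constant weights*, $R_i=\alpha_i\in\mathbb R$.

**Assumption 1.** The delays $\tau_t$ are i.i.d., with $p_i=\Pr\{\tau_t=i\}$ and $p_\infty<1$.

**Assumption 2.** The input $v$ is i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and is independent of the delays.

**Assumption 3.** The plant $P$ is real rational, strictly proper and nonzero. The realizations of $P$, $K$ and $R=[R_0\ \cdots\ R_{\bar\tau}]$ are stabilizable and detectable.

These assumptions hold throughout. Replacing the indicators in (1) by their means gives the *nominal loop*, with mean channel
$$H=\sum_{i\in\mathcal D}p_iz^{-i}R_i .$$
Take coprime factorizations $P=N/M$, $K=N_K/M_K$ and $R=M_R^{-1}[N_{R,0}\ \cdots\ N_{R,\bar\tau}]$ over $\mathcal{RH}_\infty$. By the standard factorization test [14], the nominal loop is internally stable if and only if
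$$\Delta=MM_KM_R-NN_K\sum_{i\in\mathcal D}p_iz^{-i}N_{R,i}$$
is a unit. Let $\mathcal K$ be the set of pairs $(K,R)$ with this property. For such a pair, define
$$G=\frac{KP}{1-HKP},\qquad G_i=z^{-i}R_iG,\qquad T=HG=\sum_{i\in\mathcal D}p_iG_i .$$
In terms of the factors,
$$G=\frac{NN_KM_R}{\Delta},\qquad G_i=\frac{z^{-i}NN_KN_{R,i}}{\Delta},\qquad 1+T=\frac{MM_KM_R}{\Delta}. \tag{2}$$

**Definition 1.** The system is *mean-square input-output stable* if $(K,R)\in\mathcal K$ and $\sup_k\mathbf E\,u^2(k)<\infty$ for every input satisfying Assumption 2.

**Definition 2.** The system is *mean-square input-output stabilizable by co-design* if some pair $(K,R)$ makes it mean-square input-output stable.

## 3. Mean-square Input-output Stability

Fix $(K,R)\in\mathcal K$. Let $g$, $g_i$ and $\bar g$ be the impulse responses of $G$, $G_i$ and $T$. All of them vanish at time $0$. Put $g_\infty=0$ and
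$$a(l)=\sum_{i\in\mathcal D}p_ig_i^2(l)-\bar g^2(l),$$
which is the variance of $g_{\tau_t}(l)$.

**Lemma 1.** *The second moments $m(k)=\mathbf E\,u^2(k)$ satisfy*
$$m(k)=\sigma^2\sum_{l=1}^kg^2(l)+\sum_{l=1}^ka(l)\,m(k-l). \tag{3}$$

*Proof.* Regard the differences $\eta_i(k)-p_iu(k-i)$ as inputs to the nominal loop. Then
$$u(k)=\sum_{t<k}g(k-t)v(t)+\sum_{t<k}\big[g_{\tau_t}(k-t)-\bar g(k-t)\big]u(t).$$
The variables $v,\tau_0,\dots,\tau_{t-1}$ determine $u(t)$, the first sum, and the terms of the second sum with index below $t$. Conditionally on these variables, the term with index $t$ has mean zero and second moment $a(k-t)u^2(t)$. Hence the first sum and the individual terms of the second sum are mutually orthogonal, which gives (3). ∎

**Theorem 1.** *For $(K,R)\in\mathcal K$, the system is mean-square input-output stable if and only if*
$$J:=\sum_{i\in\mathcal D}p_i\|G_i\|_2^2-\|T\|_2^2<1. \tag{4}$$
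*In that case $y$ and $u_d$ also have bounded second moments.*

*Proof.* We have $J=\sum_la(l)$. If $J<1$, induction in (3) gives $m(k)\le\sigma^2\|G\|_2^2/(1-J)$. The signals $y$ and $u_d$ are then outputs of the stable nominal loop driven by inputs with bounded second moments.

Conversely, suppose that $m$ is bounded, and let $m_*=\liminf_k m(k)$. Fatou's lemma in (3) gives $m_*\ge\sigma^2\|G\|_2^2+Jm_*$. If $G\ne0$, this forces $J<1$. If $G=0$, then $J=0$. ∎

**Remark 1.** For constant weights, (4) is the small gain condition of [10, Theorem 1]. Finite impulse response filters are covered by [11, Lemma 2]; see also [13, Remark 1]. Theorem 1 is a routine extension to rational filters. The new step is the minimization of $J$.

## 4. Arrival Odds vs. Unstable Poles in the Mean-square Input-output Stabilizability

Let $\lambda_1,\dots,\lambda_n$ be the poles of $P$ with modulus greater than one, and let $\zeta_j$ be its finite zeros with modulus greater than one, both counted with multiplicity. Let $r\ge1$ be its relative degree. Put
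$$B=z^{-r}\prod_j\frac{z-\zeta_j}{1-\bar\zeta_jz},\qquad M_{in}=\prod_{j=1}^n\frac{z-\lambda_j}{1-\bar\lambda_jz}.$$
These functions are inner. We have $N=BN_o$ and $M=M_{in}M_o$, where $N_o,M_o\in\mathcal{RH}_\infty$ have no zeros in $|z|>1$ or at infinity.

Let $(A,b)$ be any real controllable single-input pair with $\det(zI-A)=\prod_j(z-\lambda_j)$. Since $b$ is cyclic for $A$, every $f\in\mathcal{RH}_\infty$ satisfies
$$f(A)b=0\iff f(A)=0\iff M_{in}\text{ divides }f. \tag{5}$$
Coprimeness of $N$ and $M$ makes $N(A)$ and $B(A)$ invertible. Define
$$\beta=B(A)^{-1}b,\qquad \Gamma=\sum_{k\ge0}A^{-k}bb^*(A^*)^{-k}>0 .$$

The quantity $J$ depends on $(K,R)$ only through the family $\mathbf G=(G_i)_{i\in\mathcal D}$. Let $\mathcal G$ be the set of families produced by pairs in $\mathcal K$. Let $\mathcal G_1$ be the affine set of families satisfying
$$G_i\in z^{-i}B\,\mathcal{RH}_\infty\quad(i\in\mathcal D),\qquad T(A)b=-b, \tag{6}$$
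where $T=\sum_ip_iG_i$. The last condition is void if $n=0$.

**Lemma 2.** *The set $\mathcal G$ is a dense subset of $\mathcal G_1$ in the $\mathcal H_2$ norm. Every family in $\mathcal G$ is produced by a pair whose receiver filters are stable.*

*Proof.* We first show that
$$\mathcal G=\{\mathbf G:\ G_i\in z^{-i}N\,\mathcal{RH}_\infty\text{ for all }i,\ \ M\text{ divides }1+T\}. \tag{7}$$
One inclusion is (2). For the other, set $R_i=z^iG_i/N$, $X=(1+T)/M$ and $K=1/X$. The controller is proper because $T(\infty)=0$. With $N_K=M_R=1$ and $M_K=X$, we get $\Delta=MX-T=1$, and (2) returns the given family. This proves (7) and the last assertion. By (5), $\mathcal G\subset\mathcal G_1$.

Choose $i_0\in\mathcal D$ with $p_{i_0}>0$. Since $M(\infty)\ne0$, the functions $M$ and $z^{-i_0}N$ are coprime. Thus $MX_0-p_{i_0}z^{-i_0}NY_0=1$ for some $X_0,Y_0\in\mathcal{RH}_\infty$. Taking $G^0_{i_0}=z^{-i_0}NY_0$ and all other components zero gives a family $\mathbf G^0\in\mathcal G$.

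The function $U=M_oN_o$ is outer. By Beurling's theorem, the polynomial multiples of an outer function are dense in $\mathcal H_2$ [15]. Hence there are real polynomials $q_l$ in $z^{-1}$ with $\|Uq_l-1\|_2\to0$. For $\mathbf G\in\mathcal G_1$, put
$$\mathbf G^l=\mathbf G^0+Uq_l(\mathbf G-\mathbf G^0).$$
Each $G_i-G_i^0$ is divisible by $z^{-i}B$, and $\sum_ip_i(G_i-G_i^0)$ is divisible by $M_{in}$. So $\mathbf G^l\in\mathcal G$ by (7). The differences $G_i-G_i^0$ are bounded on the unit circle, and therefore $\mathbf G^l\to\mathbf G$. ∎

We shall use the following standard least-norm formula several times.

**Lemma 3.** *Let $C_k$ be real or complex matrices such that $Q=\sum_kC_kC_k^*$ converges and is positive definite. The minimum of $\sum_k\|x_k\|^2$ subject to $\sum_kC_kx_k=\xi$ is $\xi^*Q^{-1}\xi$. It is attained only at $x_k=C_k^*Q^{-1}\xi$.*

*Proof.* The stated sequence is feasible and has the stated squared norm. It is orthogonal to every square-summable solution of $\sum_kC_kx_k=0$. ∎

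For $k\ge0$, let $F_k=\Pr\{\tau_t\le k\}$ and $S_k=1-F_k$. When $p_\infty>0$, define the *arrival odds* and their increments by
$$o_k=F_k/S_k,\qquad c_k=o_k-o_{k-1}=1/S_k-1/S_{k-1},$$
with $o_{-1}=0$ and $S_{-1}=1$. Then $c_k\ge0$, and $c_k=0$ for $k>\bar\tau$. Put
$$\Pi=\sum_{k\ge0}o_kA^{-k}bb^*(A^*)^{-k}=\sum_{j\in\mathcal D}c_jA^{-j}\Gamma(A^*)^{-j}. \tag{8}$$
This matrix is positive definite because some $c_j$ is positive. The *co-design index* is
$$\mu=\beta^*\Pi^{-1}\beta , \tag{9}$$
with the convention $\mu=0$ if $n=0$ or $p_\infty=0$. It is invariant under real or complex changes of coordinates in $(A,b)$.

**Theorem 2.** *Under Assumptions 1–3,*
$$\inf_{(K,R)\in\mathcal K}J=\mu .$$
*Hence the system is mean-square input-output stabilizable by co-design if and only if $\mu<1$.*

*Suppose further that $n\ge1$, $p_\infty>0$, and $P$ has no pole or zero on the unit circle. Let $\psi_k=S_k^{-1}\beta^*\Pi^{-1}A^{-k}b$. Then the infimum is attained by*
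$$R_i=-\sum_{l\ge0}\psi_{i+l}z^{-l},\qquad K=\frac{B}{P(1+BH)}. \tag{10}$$

*Proof.* Since $J$ is continuous in the $\mathcal H_2$ norm, Lemma 2 allows us to minimize it over $\mathcal G_1$. Also $J\ge0$, being a sum of variances.

If $n=0$, the zero family belongs to $\mathcal G_1$ and gives $J=0$. If $n\ge1$ and $p_\infty=0$, controllability provides a polynomial $q$ in $z^{-1}$ with $q(A)b=-A^{\bar\tau}\beta$. The family with $G_i=z^{-\bar\tau}Bq$ for all $i$ satisfies (6) and gives $J=0$. This is the buffering idea of [7].

Now let $n\ge1$ and $p_\infty>0$. For $\mathbf G\in\mathcal G_1$, write
$$G_i=B\sum_{k\ge i}x_{i,k}z^{-k},\qquad \bar x_k=\sum_{i\in\mathcal D,\ i\le k}p_ix_{i,k}.$$
Because $B$ is inner,
$$J=\sum_{k\ge0}\Big(\sum_{i\in\mathcal D,\ i\le k}p_ix_{i,k}^2-\bar x_k^2\Big). \tag{11}$$
The last condition in (6) becomes
$$\sum_{k\ge0}\bar x_kA^{-k}b=-\beta. \tag{12}$$
If $F_k=0$, then $\bar x_k=0$. Otherwise the Cauchy–Schwarz inequality gives $\sum_{i\le k}p_ix_{i,k}^2\ge\bar x_k^2/F_k$. Therefore
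$$J\ge\sum_{k:F_k>0}\Big(\frac1{F_k}-1\Big)\bar x_k^2=\sum_{k:F_k>0}\frac{\bar x_k^2}{o_k}\ge\mu .$$
The last step applies Lemma 3 to (12), with $C_k=\sqrt{o_k}A^{-k}b$.

To attain this bound, put $\phi_k=\beta^*\Pi^{-1}A^{-k}b$, so that $\psi_k=\phi_k/S_k$. Define
$$G_i^\star=-B\sum_{k\ge i}\psi_kz^{-k}. \tag{13}$$
These functions are rational and stable, since $S_k$ is constant for $k\ge\bar\tau$. For this family $\bar x_k=-o_k\phi_k$, so (12) follows from (8). By (11),
$$J=\sum_kF_kS_k\psi_k^2=\sum_ko_k\phi_k^2=\mu .$$
This proves the formula for the infimum. The stabilizability criterion follows from Theorem 1.

Finally, suppose that $P$ has no pole or zero on the unit circle. Then $M_o$ and $N_o$ are units. For the receiver in (10), $BH=\sum_ip_iG_i^\star$, so $X=(1+BH)/M$ belongs to $\mathcal{RH}_\infty$. The controller in (10) has factors $N_K=1/N_o$ and $M_K=X$. These give $\Delta=1$, and (2) gives $G_i=G_i^\star$. ∎

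**Remark 2.** In the time domain, the receiver (10) is
$$u_d(k)=-\sum_{t:\ t+\tau_t\le k}\psi_{k-t}\,u(t).$$
Every datum received so far is used, with a weight determined by its current age. A late datum misses the beginning of the waveform $\psi$ and from then on acts exactly as a punctual one.

**Corollary 1.** *Let $n\ge1$ and $p_\infty>0$, and suppose that $\lambda_1,\dots,\lambda_n$ are distinct. Put $O(z)=\sum_{k\ge0}o_kz^{-k}$. The system is stabilizable by co-design if and only if the matrix*
$$\Big[B(\lambda_j)\overline{B(\lambda_k)}\,O(\lambda_j\bar\lambda_k)-1\Big]_{j,k=1}^n$$
*is positive definite. For $n=1$, the condition is $B^2(\lambda_1)\,O(\lambda_1^2)>1$.*

*Proof.* By a Schur complement, $\mu<1$ is equivalent to $\Pi>\beta\beta^*$, and hence to $B(A)\Pi B(A)^*>bb^*$. Use coordinates in which $A=\operatorname{diag}(\lambda_j)$ and $b=(1,\dots,1)^T$. ∎

**Corollary 2.** *Let $P=1/(z-\lambda)$ with $|\lambda|>1$. Suppose that the transmission time exceeds $k$ with probability $q^{k+1}$, where $0<q<1$, and that the deadline $\bar\tau$ may be chosen freely. The system is stabilizable by co-design for some deadline if and only if*
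$$q<2\lambda^{-2}-\lambda^{-4}.$$

*Proof.* With deadline $\bar\tau$, the odds are $q^{-\min(k,\bar\tau)-1}-1$, which increase with $\bar\tau$. By Corollary 1 and monotone convergence, some deadline works exactly when
$$\sum_{k\ge1}(q^{-k}-1)\lambda^{-2k}>1.$$
The series diverges if $q\lambda^2\le1$. Otherwise its sum is $(q\lambda^2-1)^{-1}-(\lambda^2-1)^{-1}$. Solving for $q$ gives the claim. ∎

For comparison, discarding all late data requires $q<\lambda^{-2}$.

We next allow general controllers. Let $\mathcal F_t$ be the $\sigma$-field generated by a random seed independent of $v$ and the delays, by $v(0),\dots,v(t)$, and by the events $\{\tau_s=i\}$ with $s+i\le t$. For $t<0$ it contains only the seed. Call a control signal *admissible* if $u(k)$ is $\mathcal F_{k-r}$-measurable for every $k$.

Since $y(k)$ depends only on plant inputs up to time $k-r$, induction shows that every causal output feedback produces an admissible signal. The feedback may be nonlinear, time-varying or randomized. It may also use the disturbance and acknowledgments of arrival, each with a lag of $r$ steps.

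**Theorem 3.** *Suppose that $P$ has no finite zero of modulus greater than one. There exist filters $R_i\in\mathcal{RH}_\infty$ and an admissible control signal with*
$$\sup_k\mathbf E\{u^2(k)+y^2(k)\}<\infty$$
*if and only if $\mu<1$.*

*Proof.* Sufficiency follows from Lemma 2 and Theorems 1 and 2. For necessity we may assume $n\ge1$ and $p_\infty>0$. Here $B=z^{-r}$, so $\beta=A^rb$. Let $m(k)=\mathbf E\,u^2(k)$ and $\bar m=\sup_km(k)$.

*Step 1: decomposition of the channel.* For $j\in\mathcal D$, define
$$\omega_j(t)=\frac{\mathbf 1\{\tau_t>j-1\}}{S_{j-1}}-\frac{\mathbf 1\{\tau_t>j\}}{S_j}.$$
This variable has second moment $c_j$. Its conditional mean, given the events $\{\tau_t=i\}$ with $i<j$, is zero. Telescoping gives $\mathbf 1\{\tau_t>j\}=S_j(1-\sum_{l\le j}\omega_l(t))$, and hence
$$\mathbf 1\{\tau_t=i\}=p_i-p_i\sum_{j<i}\omega_j(t)+S_i\omega_i(t).$$
With $D_j=S_jR_j-\sum_{i\in\mathcal D,\,i>j}p_iz^{j-i}R_i\in\mathcal{RH}_\infty$, it follows that
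$$\sum_{i\in\mathcal D}\mathbf 1\{\tau_t=i\}z^{-i}R_i=H+\sum_{j\in\mathcal D}\omega_j(t)z^{-j}D_j. \tag{14}$$
When $\tau_t=\infty$, the left side is zero and $\omega_j(t)=-c_j$. Thus
$$H=\sum_{j\in\mathcal D}c_jz^{-j}D_j. \tag{15}$$

Put $e_j(t)=\omega_j(t-j)u(t-j)$, taken to be zero for $t<j$. By (14),
$$u_d=Hu+\sum_jD_je_j .$$
The field $\mathcal F_{t-1}$ is generated by separate functions of independent variables. Conditionally on it, the delays and $v(t)$ therefore remain independent. It follows that $e_0(t),\dots,e_{\bar\tau}(t),v(t)$ have conditional mean zero given $\mathcal F_{t-1}$ and are mutually orthogonal. They are also $\mathcal F_t$-measurable. Since $u(t-j)$ is independent of $\tau_{t-j}$, we have $\mathbf E\,e_j^2(t)=c_jm(t-j)$.

*Step 2: the constraint imposed by the poles.* All signals have bounded second moments, so their $z$-transforms converge absolutely at $A$, in mean square and almost surely. Evaluate $My=N(u_d+v)$ at $A$. Since $M(A)=0$ and $N(A)$ is invertible,
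$$\sum_{k\ge0}A^{-k}\Big[H(A)b\,u(k)+\sum_jD_j(A)b\,e_j(k)+b\,v(k)\Big]=0 .$$
For $t\ge0$, apply $\nabla_t=\mathbf E\{\cdot\mid\mathcal F_t\}-\mathbf E\{\cdot\mid\mathcal F_{t-1}\}$. Admissibility gives $\nabla_tu(k)=0$ for $k<t+r$, so
$$H(A)\sum_{l\ge r}A^{-l}b\,\nabla_tu(t+l)=-\sum_jD_j(A)b\,e_j(t)-b\,v(t). \tag{16}$$
Multiplying by $v(t)$ and taking expectations shows that $b$ lies in the range of $H(A)$. This range is $A$-invariant, so $H(A)$ is invertible. Put $d=H(A)^{-1}b\neq0$ and $d_j=D_j(A)d$. By (15),
$$\sum_jc_jA^{-j}d_j=b. \tag{17}$$

*Step 3: the energy inequality.* For $\max_j|\lambda_j|^{-2}<\theta\le1$, define
$$\Gamma_\theta=\sum_{l\ge r}\theta^{-l}A^{-l}bb^*(A^*)^{-l},\qquad \mu_\theta=\sum_j\theta^jc_j\,d_j^*\Gamma_\theta^{-1}d_j .$$
Multiply (16) by $H(A)^{-1}$, apply Lemma 3 pathwise, and take expectations. The orthogonality in Step 1 gives
$$\sum_{l\ge r}\theta^l\,\mathbf E\{(\nabla_tu(t+l))^2\}\ge\sum_jc_j\,m(t-j)\,d_j^*\Gamma_\theta^{-1}d_j+\sigma^2d^*\Gamma_\theta^{-1}d .$$
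For $\theta<1$, multiply by $\theta^t$ and sum over $t\ge0$. Martingale increments are orthogonal, so $\sum_t\mathbf E\{(\nabla_tu(k))^2\}\le m(k)$. With $Z=\sum_k\theta^km(k)$, we obtain
$$Z\ge\mu_\theta Z+\frac{\sigma^2d^*\Gamma_\theta^{-1}d}{1-\theta}.$$
Since $Z\le\bar m/(1-\theta)$, this implies $(1-\mu_\theta)\bar m\ge\sigma^2d^*\Gamma_\theta^{-1}d$. Letting $\theta\uparrow1$ yields $\mu_1<1$.

Finally, apply Lemma 3 to (17), with $C_j=\sqrt{c_j}A^{-j}\Gamma_1^{1/2}$ and $x_j=\sqrt{c_j}\,\Gamma_1^{-1/2}d_j$. By (8), $\sum_jC_jC_j^*=A^{-r}\Pi(A^*)^{-r}$. Hence
$$\mu=(A^rb)^*\Pi^{-1}A^rb\le\mu_1<1 .\qquad∎$$

## 5. Receivers with Constant Weights

Let $\mu_w$ be the infimum of $J$ over the pairs in $\mathcal K$ with $R_i=\alpha_i\in\mathbb R$. By Theorem 1, some constant weights and some LTI controller stabilize the system if and only if $\mu_w<1$. Theorem 2 gives $\mu_w\ge\mu$.

**Theorem 4.** *Suppose that $n\ge1$, $p_\infty>0$, and $p_i,p_j>0$ for some $i<j$ in $\mathcal D$. Then $\mu_w>\mu$.*

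*Proof.* The functional $J$ is a quadratic form in $\mathbf G$. By Cauchy–Schwarz, $J(\mathbf G)\ge p_\infty\sum_{l\in\mathcal D}p_l\|G_l\|_2^2$ for every family. Since (13) minimizes $J$ on the affine set $\mathcal G_1$, every $\mathbf G\in\mathcal G_1$ satisfies
$$J(\mathbf G)=\mu+J(\mathbf G-\mathbf G^\star)\ge\mu+p_\infty\sum_{l\in\mathcal D}p_l\|G_l-G_l^\star\|_2^2 .$$

Suppose that $\mu_w=\mu$. Then $(z^iG_i^\star,z^jG_j^\star)$ is an $\mathcal H_2$ limit of linearly dependent pairs $(\alpha_iG,\alpha_jG)$, so it is linearly dependent. By (13), the sequences $(\psi_{i+l})_{l\ge0}$ and $(\psi_{j+l})_{l\ge0}$ are linearly dependent.

By controllability, a sequence $x^*A^{-k}b$ can vanish for all large $k$ only if $x=0$. Thus no tail of $\phi$ or $\psi$ is zero. With $s=j-i$, there is therefore a constant $\gamma$ such that
$$\psi_{k+s}=\gamma\psi_k\qquad(k\ge i).$$
As $S_k$ is eventually constant, $\phi_{k+s}-\gamma\phi_k$ vanishes for large $k$. This sequence also has the form $x^*A^{-k}b$, so it vanishes for all $k$. Hence
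$$\phi_{k+s}/S_{k+s}=\phi_{k+s}/S_k\qquad(k\ge i).$$
For $i\le k<j$ we have $S_{k+s}\le S_j<S_k$, and so $\phi_{k+s}=0$. These $s$ consecutive zeros and the relation $\phi_{k+s}=\gamma\phi_k$ make a tail of $\phi$ vanish, a contradiction. ∎

We also need the index for a given weight vector $\alpha$. Put $\|\alpha\|_p^2=\sum_{i\in\mathcal D}p_i\alpha_i^2$. If $p_\infty>0$ and $\|\alpha\|_p>0$, then on the unit circle
$$0<p_\infty\|\alpha\|_p^2\le\|\alpha\|_p^2-|H|^2\le\|\alpha\|_p^2. \tag{18}$$
Spectral factorization gives a polynomial $\Phi$ in $z^{-1}$ that is a unit and satisfies $|\Phi|^2=\|\alpha\|_p^2-|H|^2$. The ratio $W=\Phi/H$ is the frequency response of variation of [10]. Formula (19) below is the index of [10, 13] in our coordinates. We include a proof because $H$ need not be minimum phase here.

**Lemma 4.** *Let $n\ge1$ and $p_\infty>0$, and suppose that $P$ has no pole or zero on the unit circle. Fix constant weights $\alpha$. An internally stabilizing controller exists if and only if $H(A)$ is invertible. In that case,*
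$$\inf_KJ=\|\Gamma^{-1/2}W(A)\beta\|^2, \tag{19}$$
*and*
$$p_\infty J_0\le\inf_KJ\le J_0,\qquad\text{where }J_0=\|\alpha\|_p^2\,\|\Gamma^{-1/2}H(A)^{-1}\beta\|^2. \tag{20}$$

*Proof.* By (2) and (5), a stabilizing controller gives $G\in B\,\mathcal{RH}_\infty$ with $H(A)G(A)=-I$. Conversely, any such $G$ is produced by $N_K=G/N$ and $M_K=(1+HG)/M$, for which $\Delta=1$. Thus $H(A)$ must be invertible, and then $G=Bf$, where $f$ ranges over all elements of $\mathcal{RH}_\infty$ with
$$f(A)b=-H(A)^{-1}\beta .$$
Moreover $J=\|\Phi f\|_2^2$. Lemma 3 applied to the coefficients of $\Phi f$ gives (19). Applied to the coefficients of $f$, together with (18), it gives (20). In both cases the minimizer is rational and stable. ∎

**Theorem 5.** *The following problem is NP-hard. Given a plant with rational coefficients and a list of rational probabilities $p_0,\dots,p_{\bar\tau}$, decide whether some real constant weights and some LTI controller make the system mean-square input-output stable. This holds even for minimum phase plants of relative degree one with simple poles.*

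*Proof.* We reduce from the maximum cut problem for unweighted graphs, which is NP-complete [16]. Let $V$ be the adjacency matrix of a graph with $\ell$ vertices and $e$ edges, and put
$$\nu=\min_{x\in\{\pm1\}^\ell}x^TVx=\min_{x\in[-1,1]^\ell}x^TVx .$$
The two minima agree because the form is affine in each coordinate. For an integer $0\le\kappa\le e$, a cut with at least $\kappa$ edges exists if and only if $\nu\le\nu_0:=2e-4\kappa$. Both numbers are integers, and $|\nu_0|\le\ell^2$. By adding isolated vertices, we may assume that $\ell$ exceeds any given absolute constant.

Put $n=2\ell$ and $\delta=1/(2n^3)$. The indices $j,k$ now range over $\{\pm1,\dots,\pm\ell\}$. Let $\tilde V_{jk}=V_{|j|,|k|}$, so that $\|\tilde V\|\le n$.

*Step 1: an auxiliary minimization.* For $h\in\mathbb C^n$ with $h_{-j}=\bar h_j\ne0$, define
$$\Psi(h)=h^*(I-\delta\tilde V)^{-1}h\ \sum_j|h_j|^{-2}.$$
We claim that
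$$\big|\inf\Psi-n^2-4\delta n\nu\big|\le2\delta^2n^4=\delta n. \tag{21}$$
Since $\delta n\le1/2$,
$$I+\delta\tilde V\le(I-\delta\tilde V)^{-1}\le I+\delta\tilde V+2\delta^2n^2I .$$
Taking $h_j=x_{|j|}$ for a minimizing sign vector $x$ gives the upper bound in (21).

For the lower bound, scale $h$ so that $\|h\|^2=n$. Put $\hat h_j=h_j/|h_j|$, and define $\rho\ge0$ by
$$\rho^2=\sum_j(|h_j|-|h_j|^{-1})^2=\sum_j|h_j|^{-2}-n .$$
Then $\|h-\hat h\|\le\rho$. With $x_j=\operatorname{Re}\hat h_j$ for $j>0$, we have $\hat h^*\tilde V\hat h=4x^TVx\ge4\nu$. Hence $h^*\tilde Vh\ge4\nu-2n^{3/2}\rho$. Since also $n+\delta h^*\tilde Vh\ge n/2$,
$$\Psi(h)\ge(n+\delta h^*\tilde Vh)(n+\rho^2)\ge n^2+4\delta n\nu-2\delta n^{5/2}\rho+\tfrac n2\rho^2 .$$
The last two terms sum to at least $-2\delta^2n^4$. This proves (21).

Let $\Psi_0=n^2+\delta n(4\nu_0+2)$, which lies in $[n^2-1,n^2+1]$. By (21),
$$\frac{\inf\Psi}{\Psi_0}\le1-\frac1{4n^4}\ \text{ if }\nu\le\nu_0,\qquad \frac{\inf\Psi}{\Psi_0}\ge1+\frac1{4n^4}\ \text{ if }\nu>\nu_0. \tag{22}$$

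*Step 2: encoding the graph in a delay distribution.* We use a quadratic Sidon set, in the manner of Erdős and Turán [17]. For $1\le j\le\ell$, put
$$s_j=2\ell^3+2\ell j^2+j,\qquad s_{-j}=-s_j,\qquad L=21\ell^3 .$$
Suppose that four of these signed integers, with repetitions allowed, sum to zero modulo $L$. Since $2\ell^3<|s_j|\le5\ell^3$, the sum is exactly zero and exactly two terms are positive. For positive indices, $s_j+s_k=s_{j'}+s_{k'}$ implies $j+k=j'+k'$ by reduction modulo $2\ell$. It then implies $j^2+k^2=j'^2+k'^2$, so $\{j,k\}=\{j',k'\}$. Thus the four terms cancel in pairs.

Let $\xi_j=\exp(2\pi\sqrt{-1}\,s_j/L)$ and
$$w_i=\frac1L\Big(1-\frac\delta2\sum_{j,k}\tilde V_{jk}(\xi_j\bar\xi_k)^i\Big),\qquad 0\le i<L .$$
These numbers are real and at least $1/(2L)$. Orthogonality of the $L$th roots of unity gives
$$\sum_iw_i(\xi_j\bar\xi_k)^{-i}=(I-\delta\tilde V)_{jk}. \tag{23}$$
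Indeed, if $|j|\ne|k|$, only the terms indexed by $(j,k)$ and $(-k,-j)$ in the double sum survive. If $|j|=|k|$, every surviving term has coefficient zero. In particular, $\sum_iw_i=1$.

*Step 3: the instance.* Let $\varepsilon=n^{-9}$ and $\bar\tau=L-1$. Choose rational $p_i$, and numbers $\lambda_j=\bar\lambda_{-j}$ with rational real and imaginary parts, such that
$$|p_i-\varepsilon\Psi_0w_i|\le\varepsilon^2,\qquad|\lambda_j-\sqrt{1+\varepsilon}\,\xi_j|\le\varepsilon^2 .$$
Put $P=z^{n-1}/\prod_j(z-\lambda_j)$. These data can be computed in polynomial time. For large $n$, the $\lambda_j$ are distinct and lie outside the closed unit disc, the $p_i$ are positive, and $p_\infty=1-\sum_ip_i=1-\mathrm O(n^{-7})$. All implied constants here and below are absolute.

Define matrices
$$\Lambda_{jk}=\frac1{\lambda_j\bar\lambda_k-1},\qquad\Xi_{jk}=\sum_ip_i(\lambda_j\bar\lambda_k)^{-i}.$$
For $j\ne k$, we have $|\xi_j\bar\xi_k-1|\ge4/L$. For all $j,k$ and $i<L$, we have $(\lambda_j\bar\lambda_k)^{-i}=(\xi_j\bar\xi_k)^{-i}+\mathrm O(L\varepsilon)$. With (23), these facts show that every entry of $\varepsilon\Lambda-I$ and of $\Xi/(\varepsilon\Psi_0)-(I-\delta\tilde V)$ is $\mathrm O(L\varepsilon)$. In operator norm, therefore,
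$$\varepsilon\Lambda=I+\mathrm O(n^{-5}),\qquad\frac{\Xi}{\varepsilon\Psi_0}=I-\delta\tilde V+\mathrm O(n^{-5}). \tag{24}$$

Apply Lemma 4 in diagonal coordinates, with $B=z^{-1}$. The values $h_j=H(\lambda_j)=\sum_ip_i\alpha_i\lambda_j^{-i}$ must be nonzero, and
$$J_0=\|\alpha\|_p^2\ \check h^*\Lambda^{-1}\check h,\qquad \check h_j=1/h_j .$$
By Lemma 3, the least $\|\alpha\|_p^2$ that produces a prescribed $h$ is $h^*\Xi^{-1}h$. When $h_{-j}=\bar h_j$, the minimizer is real, because it is unique and its conjugate satisfies the same constraints. Thus (20) and (24) give
$$\mu_w=\big(1+\mathrm O(n^{-5})\big)\frac{\inf\Psi}{\Psi_0}.$$
By (22), for all sufficiently large $n$, we have $\mu_w<1$ if and only if $\nu\le\nu_0$. ∎

**Remark 3.** Theorem 5 concerns unrestricted real weights. It imposes neither a sign condition nor a minimum phase condition on $H$. Its instances have heavy dropout and poles near the unit circle. On those same instances, the test $\mu<1$ takes polynomial time: with $A$ in companion form, it requires one rational Lyapunov equation for $\Gamma$, the finite sum (8), and one linear system.

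## 6. Numerical Examples

Both examples use the channel of [10, Section 5.2], with $p_0=0.6$, $p_1=0.3$ and $p_\infty=0.1$. Its odds are $o_0=3/2$ and $o_k=9$ for $k\ge1$, so
$$O(z)=\frac32+\frac9{z-1}.$$

### 6.1 A plant that no constant weights can stabilize

Let $P=1/(z-2)$. Then $\mu=4/O(4)=8/9$. The optimal design (10) has
$$\psi_0=\frac{10}9,\qquad\psi_k=\frac{40}9\,2^{-k}\ \ (k\ge1),\qquad K=\frac{3(2z-1)}{6z+5}.$$

For constant weights, (19) equals $3W^2(2)$. Choose the sign of $\Phi$ so that $\Phi(\pm1)>0$. We have
$$\Phi^2(\pm1)=0.24\alpha_0^2+0.21\alpha_1^2\mp0.36\alpha_0\alpha_1 .$$
A check of two $2\times2$ quadratic forms gives
$$\Phi(1)\ge|0.31\alpha_0-0.025\alpha_1|,\qquad\Phi(-1)\ge|0.47\alpha_0+0.425\alpha_1| .$$
Since $\Phi$ has degree at most one in $z^{-1}$,
$$4\Phi(2)=3\Phi(1)+\Phi(-1)\ge|1.4\alpha_0+0.35\alpha_1|=\tfrac73|H(2)| .$$
Hence $\mu_w\ge3(7/12)^2=49/48$, and no constant weights admit a stabilizing LTI controller.

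A fixed playout delay also fails. By (9), discarding late data gives index $2$, and buffering all data to age one gives index $4/3$.

### 6.2 The index as a function of the relative degree

Consider the plant of [10, Section 5.2], written in terms of its relative degree $r$:
$$P=\frac{z-0.2}{z^{r-1}(z-1.1)(z-1.2)}.$$
The table compares (19), for the weights $(0.6,0.4)$ used there, with the co-design index (9).

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Weights of [10] | 0.173 | 0.295 | 0.496 | 0.819 | 1.332 |
| Co-design index $\mu$ | 0.127 | 0.217 | 0.365 | 0.602 | 0.979 |

The case $r=5$, which is not stabilizable with the receiver of [10], becomes stabilizable. For $r=6$, the index is $1.569$. By Theorem 3, no causal controller stabilizes that plant through any receiver (1) with stable filters.

## 7. Conclusion

For a single-input single-output plant and a channel with i.i.d. delays and dropout, joint design of an LTI controller and a receiver of the form (1) has a closed-form stabilizability criterion. It depends on the arrival odds, the unstable poles, the nonminimum phase zeros and the relative degree. For plants without zeros outside the closed unit disc, and stable receiver filters, the same criterion governs all causal controllers. Restricting the receiver to real constant weights strictly worsens the LTI index under the hypotheses of Theorem 4, and makes the co-design problem NP-hard. Several parallel channels, and networks on both sides of the controller, are not treated here.
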